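# Patch-Level Differential Privacy Without Cropping: Full-Context Learning at the Price of One Patch

Claude

*Autonomous unpublished manuscript*

## Abstract

Random cropping amplifies patch-level differential privacy by hiding the protected region from the model. The guarantee therefore weakens as the model sees more context. We show that, under log-loss, this conflict is not inherent. Any learner trained on $t$ whole images can be converted into a pure $\varepsilon$-patch-level private learner that uses $O(tb/(\alpha\varepsilon))$ images. On every distribution, its KL risk is at most $1+\alpha$ times the original risk, plus a small additive term. Here $b$ is the description length of a change to one patch, which depends on the image size only logarithmically. One run protects all patch sizes simultaneously, and the factor $b/\varepsilon$ is optimal. The same mechanism trains any model with bounded gradients to near-stationarity on whole images, at a rate independent of the number of parameters. In contrast, we prove that no such conversion exists for classification accuracy: protecting a single pixel can cost a factor linear in the image size.

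## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) bounds the effect of one protected unit of data on a trained model. In vision this unit is usually an image, and training is usually done with DP-SGD (Abadi et al., 2016). Often, however, the secret is much smaller than the image.

Durmaz et al. (2026) formalize this with *patch-level* privacy, where neighboring datasets differ inside one rectangle of one image. They show that random cropping multiplies the sampling rate of DP-SGD by the probability $\gamma_{\mathrm{crop}}$ that the crop meets the rectangle. They also show that this analysis is tight for a worst-case model.

This gain is paid for with context. Without padding, $\gamma_{\mathrm{crop}}$ reaches $1$ once the crop spans about half the image in each direction, and smaller crops can remove everything worth learning. For example, suppose that the left half of an image is uniformly random and the right half equals the left half plus an unknown key, in modular arithmetic. One image reveals the distribution, yet every crop of at most half the width is uniform whatever the key.

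This raises a question about patch-level privacy itself. **Is its cost determined by how much the model sees, or by how much must be protected?** The first answer is plausible, since one pixel can change the output of an arbitrary learner completely.

We show that the answer depends on the loss. For images with $m$ pixels over an alphabet $\Sigma$, and patches of area $a$, the relevant quantity is

$$
b(a)=a\log|\Sigma|+\log\frac{3tm^2}{\xi}. \tag{1}
$$

Here $t$ is the sample size of the non-private learner and $\xi\in(0,1]$ is an additive tolerance. The two terms describe the content and the location of a patch. Specifically, we:

- convert every learner into a patch-level private one with KL risk at most $(1+\alpha)(\text{original risk}+\xi)$, using $\lceil 2(1+1/\alpha)b(a)/\varepsilon\rceil$ times as many images (Theorem 2);
- train every model with bounded gradients on $n$ whole images, up to gradient error $O(\sqrt{b(a)/(\varepsilon n)})$ in any dimension (Theorem 3);
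- prove that the factor $b(a)/\varepsilon$ in the conversion is necessary (Theorem 4);
- prove that preserving accuracy can instead cost a factor $\Omega(m)$ under pure DP, and $\Omega(\sqrt m)$ under approximate DP, even for $a=1$ (Theorem 5).

The upper bounds need no public data and no stability or locality assumption on the model. They concern sample complexity: the mechanism is explicit, but it is not computationally efficient.

## 2 Related Work

**Fine-Grained Privacy.** Patch-level privacy is a spatial form of per-attribute privacy. Ghazi et al. (2023) give per-attribute algorithms for particular tasks, including marginals, histograms and robust halfspaces. For histograms on $d$-bit records they reduce the pure-DP cost from $d$ to $\log d$. Theorem 2 obtains such a reduction for every learner under log-loss. Durmaz et al. (2026) list partial overlap and unknown patch size as open issues. Our guarantee scales with the area changed and holds for all areas at once.

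**Private Aggregation and Distribution Learning.** We train teachers on disjoint blocks, as in sample-and-aggregate (Nissim et al., 2007), PATE (Papernot et al., 2017) and private prediction (Dwork and Feldman, 2018). The last two spend privacy on each prediction, whereas we release a whole model. Geometric means of models appear in Vyas et al. (2023).

The closest general reduction is due to Afzali et al. (2026). They show that learnability in total variation implies learnability under approximate record-level DP. Their argument uses teachers that are close to each other in total variation. Image models with a small error *per pixel* can be almost mutually singular, and our result covers that regime, under pure DP. Bun et al. (2019) treat finite classes in total variation, and Ye et al. (2025) treat unstructured discrete distributions in KL divergence.

**Multiplicative Weights and Posterior Sampling.** Our mechanism is an exponential mechanism (McSherry and Talwar, 2007) over sequences of multiplicative updates (Hardt and Rothblum, 2010; Ullman, 2015). Fitzsimons (2026) obtained the square-root rate for pure-DP query release by privatizing an entire such sequence at once, and Zou (2026) gave a polynomial-time mechanism. Both consider a fixed list of linear queries at the record level.

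Posterior sampling is private when log-likelihoods have bounded differences (Dimitrakakis et al., 2014; Wang et al., 2015). We enforce this property by mixing after every update, as in the fixed-share algorithm (Herbster and Warmuth, 1998). The form of our weights was suggested by the optimality condition of the information bottleneck (Tishby et al., 1999).

**Lower Bounds.** Theorem 4 is a packing argument (Hardt and Talwar, 2010). Theorem 5 uses the idea that weak relations between examples can force memorization (Brown et al., 2021).

## 3 Background and Preliminaries

**Images and Neighbors.** An image is an element of $\mathcal I=\Sigma^{H\times W}$, where $\Sigma$ is finite and $m=HW$. For segmentation, a symbol includes the label of its pixel. Logarithms are natural.

**Definition 1.** Datasets $x,x'\in\mathcal I^n$ satisfy $x\simeq_a x'$ if they agree outside one rectangle of area at most $a$ in one image. A mechanism $M$ is $(\varepsilon,\delta)$-DP for $\simeq_a$ if

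$$\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$$

for all $x\simeq_a x'$ and all events $E$. We write $\varepsilon$-DP when $\delta=0$.

The case $a=m$ is record-level privacy. We use two standard facts.

**Proposition 1** (group privacy). If $M$ is $\varepsilon$-DP and $x,x'$ are joined by $d$ neighboring steps, then $\mathbb E f(M(x))\le e^{\varepsilon d}\,\mathbb E f(M(x'))$ for every $f\ge0$.

**Proposition 2** (Kairouz et al., 2015). Suppose distributions $p_+,p_-$ satisfy $p_\pm(E)\le e^\varepsilon p_\mp(E)+\delta$ for all $E$. Then the channel $\pm\mapsto p_\pm$ is a post-processing of the channel that reveals the sign with probability $\delta$ and otherwise applies $\varepsilon$-randomized response.

For a uniform sign, such a channel has mutual information at most $\delta+\tanh^2(\varepsilon/2)\le\delta+\varepsilon^2/4$.

**Learners.** A *block* is an element of $\mathcal S=\mathcal I^t$. A *learner* maps a block $s$ to a distribution $A(\cdot\mid s)$ on a finite set $\mathcal Y$. For generative modeling, $\mathcal Y=\mathcal I$ and the risk is

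$$R_A(P)=\mathbb E_{s\sim P^t}\,\mathrm{KL}\big(P\,\|\,A(\cdot\mid s)\big).$$

We replace a randomized learner by the average of its outputs. By convexity, this does not increase its risk.

## 4 Patch-Level Privacy with Full Context

Split the $n=kt$ images into blocks $s_1,\dots,s_k$, and call the models $A(\cdot\mid s_i)$ *teachers*. We will release a distribution $Q$ over all possible blocks, together with the model $\sum_s Q(s)A(\cdot\mid s)$. We first make $\log Q$ insensitive to patch substitutions, and then use it as a score for selecting $Q$.

### 4.1 Random Repainting

**Definition 2.** The *repainting kernel* $T$ on $\mathcal S$ picks one of the $t$ images uniformly, picks a nonempty rectangle uniformly, and fills it with independent uniform symbols. With $\rho=1-e^{-\xi/2}$, let

$$K=(1-\rho)\sum_{j\ge0}\rho^jT^j .$$

Thus $K$ applies random erasing (Zhong et al., 2020) a geometric number of times, most often zero. We apply it to the distribution $Q$ and leave the training images untouched.

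**Lemma 1.** For every distribution $\mu$ on $\mathcal S$, the distribution $Q=\mu K$ is strictly positive, and

$$Q(s)\ge e^{-\xi/2}\mu(s)\quad\text{for all } s,\qquad |\log Q(s)-\log Q(s')|\le b(a)\quad\text{whenever } s\simeq_a s'.$$

*Proof.* See Appendix A.1.

### 4.2 The Transcript Mechanism

For Section 4.4 we allow the learner to depend on $Q$. A *channel rule* is a public assignment of a channel $A_Q(y\mid s)$, from $\mathcal S$ to $\mathcal Y$, to each distribution $Q$ on $\mathcal S$. An ordinary learner is the rule $A_Q=A$.

**Definition 3.** Fix a channel rule and $\lambda>1$. A *transcript* $u$ is a finite string over $\mathcal Y$, with an associated distribution $Q_u$ and weight $\pi(u)$, constructed as follows.

The empty string is a transcript, with $Q_\emptyset=\mathrm{Unif}(\mathcal S)K$ and $\pi(\emptyset)=1$. Given a transcript $u$, write $A_u=A_{Q_u}$ and

$$q_u(y)=\sum_sQ_u(s)A_u(y\mid s).$$

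For every $y$ with $q_u(y)>0$, the string $uy$ is a transcript, with

$$Q_{uy}=\left(\frac{Q_u(\cdot)\,A_u(y\mid\cdot)}{q_u(y)}\right)K,\qquad \pi(uy)=e^{-\lambda\xi/2}\,\pi(u)\,q_u(y).$$

The *transcript mechanism* releases $u$ with probability proportional to

$$W_x(u)=\pi(u)\prod_{i=1}^kQ_u(s_i)^{\lambda/k}. \tag{2}$$

A transcript is a sequence of synthetic observations, and $Q_u$ is a belief about which training set produced them. The mechanism favors transcripts whose belief gives weight to all the real blocks. The data enter only through (2).

To state its accuracy, define the geometric mean of the teachers and a measure of its discrepancy from $q_u$:

$$G_u(y)=\prod_{i=1}^kA_u(y\mid s_i)^{1/k},\qquad \Phi(u)=\sum_{y:\,q_u(y)>0}q_u(y)\left(\frac{G_u(y)}{q_u(y)}\right)^{\lambda}.$$

**Theorem 1.** For every channel rule, the transcript mechanism has the following properties.

(a) For all $a$ simultaneously, it is $\varepsilon(a)$-DP for $\simeq_a$, with $\varepsilon(a)=2\lambda b(a)/k$.

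(b) On every dataset, $\mathbb E\,\Phi(u)\le e^{\lambda\xi}$.

*Proof.* See Appendix A.2.

If the teachers give some $y$ much more probability than $q_u$ does, then appending $y$ increases the belief in the real blocks. The extensions of an inaccurate transcript therefore outweigh it. Since extensions are themselves transcripts, inaccurate ones can hold only a small share of the total weight. This argument uses neither a union bound nor composition, so the size of $\mathcal Y$ and the length of the transcript never appear.

### 4.3 Every Likelihood Learner Can Be Made Private

**Theorem 2.** Let $A$ be any learner, let $\alpha>0$, and set $\lambda=1+1/\alpha$. For every dataset and every distribution $P$ on $\mathcal Y$, the released model satisfies

$$\mathbb E\,\mathrm{KL}(P\|q_u)\le(1+\alpha)\left(\frac1k\sum_{i=1}^k\mathrm{KL}\big(P\,\|\,A(\cdot\mid s_i)\big)+\xi\right). \tag{3}$$

In particular, let $\mathcal Y=\mathcal I$ and

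$$n=t\left\lceil\frac{2(1+1/\alpha)\,b(a)}{\varepsilon}\right\rceil.$$

Then the mechanism is $\varepsilon$-DP for $\simeq_a$. Given $n$ independent images from any $P$, its risk is at most $(1+\alpha)(R_A(P)+\xi)$.

*Proof.* See Appendix A.3.

The comparison holds distribution by distribution. Whatever makes $A$ succeed on natural images, including its architecture, pretraining and use of long-range context, carries over to the private model.

**Amplification Without Cropping.** The patch-level and record-level guarantees of one run satisfy

$$\frac{\varepsilon(a)}{\varepsilon(m)}=\frac{b(a)}{b(m)}\le\frac am+\frac{\log(3tm^2/\xi)}{m\log|\Sigma|}.$$

The amplification factor is thus essentially the fraction of the image occupied by the *patch*. Definition 3 does not involve $a$, so the patch size need not be known during training.

**Supervised Prediction.** Suppose that the learner outputs a conditional distribution $A(y\mid z,s)$ of a target $y$ given an input $z$, both from finite sets. For a test distribution $P$ with input marginal $P_z$, the excess cross-entropy of a predictor $q$ is

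$$\mathcal E(q)=\mathbb E_{z\sim P_z}\mathrm{KL}\big(P(\cdot\mid z)\,\|\,q(\cdot\mid z)\big).$$

**Corollary 1.** Let $\nu$ be any public, strictly positive distribution on inputs. With the privacy guarantee of Theorem 2, one can release a predictor $q$ such that, for every dataset and every $P$,

$$\mathbb E\,\mathcal E(q)\le(1+\alpha)\left(\frac1k\sum_{i}\mathcal E\big(A(\cdot\mid\cdot,s_i)\big)+\xi\right)+\alpha\,\mathrm{KL}(P_z\|\nu).$$

*Proof.* See Appendix A.3.

For segmentation, let $y$ be the whole label map and let $\nu$ be uniform. The last term is then at most $\alpha\log|\Sigma|$ per pixel, at any resolution. This is a guarantee on the joint likelihood of the label map. For a single label, the last term is not divided by $m$, and Section 5.2 shows that this case is inherently harder.

**Generalization to Other Regions and Domains.** By Proposition 1, a change covered by rectangles of areas $a_1,\dots,a_r$ costs at most $\sum_j\varepsilon(a_j)$. More generally, $T$ can be any symmetric irreducible kernel on a finite set of blocks. The same proofs apply with $b(a)$ replaced by $\log(1/(\rho T(s,s')))$. This covers, for example, the substitution of spans in text.

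### 4.4 Training Arbitrary Models on Whole Images

We now turn to the optimization problem that DP-SGD addresses. Let $\ell(w;z)$ be a differentiable loss with parameters $w\in\mathcal W\subseteq\mathbb R^D$, and assume $\|\nabla\ell(w;z)\|_2\le\kappa$. Its dependence on the image $z$ is arbitrary. Write

$$F_x(w)=\frac1n\sum_i\ell(w;x_i),\qquad F_Q(w)=\mathbb E_{z\sim Q}\,\ell(w;z).$$

A *trainer* is any map $Q\mapsto w(Q)\in\mathcal W$.

**Theorem 3.** Let $b=a\log|\Sigma|+\log(3nm^2)$ and $2b/n<\varepsilon\le b$. For every trainer there is a mechanism, $\varepsilon$-DP for $\simeq_a$, that releases a distribution $Q$ on images such that, on every dataset,

$$\mathbb E\,\big\|\nabla F_x(w(Q))-\nabla F_Q(w(Q))\big\|_2\le11\,\kappa\sqrt{\frac{b}{\varepsilon n}}.$$

*Proof.* See Appendix A.4.

If the trainer finds a stationary point of $F_Q$, that point is nearly stationary for the real data.

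Suppose instead that the loss is convex, that $\mathcal W$ is compact and convex with diameter $\Delta$, and that $w=w(Q)$ minimizes $F_Q$. Then every $w^*\in\mathcal W$ satisfies

$$F_x(w)-F_x(w^*)\le\langle\nabla F_x(w)-\nabla F_Q(w),\,w-w^*\rangle.$$

The expected excess empirical risk is therefore at most $11\kappa\Delta\sqrt{b/(\varepsilon n)}$, for every $D$.

## 5 Lower Bounds

### 5.1 The Price of One Patch Is Necessary

**Theorem 4.** Fix $t\ge2$ and a rectangular shape of area $a$. Suppose that the image contains $N$ disjoint copies of the shape and $\lceil\log_{|\Sigma|}t\rceil$ further pixels, and that $L=N(|\Sigma|^a-1)\ge2$. There is a family of distributions with the following properties.

(a) Some learner using $t$ images has risk at most $e^{-2}\log L$ on every member.

(b) Every learner using $n$ images that is $\varepsilon$-DP for patches of this shape has risk at least $\log L-3\varepsilon n/t$ on some member.

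*Proof.* See Appendix B.1.

With $\alpha=1$ and $\xi=1/20$, Theorem 2 gives risk at most $\frac12\log L$ on this family. Any private learner that does so needs $n\ge t\log L/(6\varepsilon)$.

When $N=\Omega(m/a)$ and $t\le\mathrm{poly}(m)$, we have $\log L=\Omega(b(a))$. In this range, one mechanism has the optimal worst-case overhead, up to a constant, for every patch size.

### 5.2 For Accuracy, the Price Is the Image

Now give each image one binary label, or equivalently a constant label map. We require privacy only for a change to one pixel, and none for the labels.

**Theorem 5.**

(a) Let the pixels be binary and let $m$ be even. There is a family of distributions on which a non-private learner with $t$ images has expected error at most $\frac12\big((3/4)^t+2^{-m/2}\big)$. Every $\varepsilon$-DP learner with $n$ images has, on some member, expected error at least

$$\frac12-\frac12\,4^n\,(1+e^{-\varepsilon})^{-m/2}.$$

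(b) Let $|\Sigma|=2m$ and $m\ge8$. There is a family on which a non-private learner has expected error at most $\frac12(0.9^t+e^{-m/8})$. Every $(1,\delta)$-DP learner has, on some member, expected error at least

$$\frac12-\frac12\sqrt{n\delta+2n^2/m}.$$

*Proof.* See Appendices B.2 and B.3.

For large $m$, constantly many images give error $0.01$ without privacy, and $b(1)=O(\log m)$. With privacy, error $1/4$ requires $\Omega(m)$ images in (a), for any fixed $\varepsilon$. It requires $\Omega(\sqrt m)$ images in (b), when $\delta\le1/(10n)$.

The order in (a) is the largest possible. A deterministic learner has at most $2^{t(m+1)}$ outputs. Selecting among them achieves constant excess error from $O(tm)$ images at fixed $\varepsilon$, even under record-level privacy (Kasiviswanathan et al., 2008). For accuracy, protecting one pixel can thus be as expensive as protecting the whole image.

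## 6 Limitations and Future Work

First, the mechanism evaluates the learner on all possible blocks, and the released model is a mixture over them. It is not a practical replacement for DP-SGD, and we report no experiments. The overhead is also substantial: $b$ is about $1700$ for a $10\times10$ RGB patch, although it is about $3.5\cdot10^7$ for a full $1024\times2048$ image.

Second, Theorem 4 concerns pure DP and constant $\alpha$. We do not determine the optimal overhead under approximate DP, or the optimal joint dependence on $b$ and $\alpha$.

Third, Theorem 3 controls the empirical objective and makes no claim about generalization. Theorem 5 excludes a conversion that preserves accuracy for all learners, but leaves room for conversions that use the structure of a particular one.

Finally, as with any patch-level guarantee, information that can be inferred from the rest of the image is not protected.

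## 7 Conclusion

Under log-loss, patch-level privacy does not require limiting what a model sees. Every learner can keep its full context, at an optimal sample overhead set by the description length of the protected change. For classification accuracy, the worst-case overhead is set by the whole image. Whether localizing a secret makes it cheaper to protect therefore depends on the loss by which the model is judged.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

The definition of $K$ gives

$$Q=(1-\rho)\mu+\rho\,QT.$$

Both terms are nonnegative. Keeping the first gives $Q\ge e^{-\xi/2}\mu$. Keeping the second gives $Q(s')\ge\rho\,T(s,s')\,Q(s)$.

An image has at most $m^2$ rectangles, so $s\simeq_a s'$ implies $T(s,s')\ge1/(tm^2|\Sigma|^a)$. Also $\rho\ge\xi/2-\xi^2/8\ge\xi/3$. Hence $Q(s')\ge e^{-b(a)}Q(s)$, and the same holds with $s$ and $s'$ exchanged.

Any two blocks are joined by at most $t$ substitutions of whole images. Since $Q$ is positive somewhere, it is positive everywhere. ∎

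### A.2 Proof of Theorem 1

By induction, the weights $\pi(u)$ of the transcripts of length $j$ sum to $e^{-\lambda\xi j/2}$. Since $0<Q_u\le1$, the normalizer $Z_x=\sum_uW_x(u)$ is positive and finite. The mechanism is therefore well defined.

**Privacy.** The set of transcripts, the weights $\pi(u)$ and the distributions $Q_u$ do not depend on the data. If $x\simeq_a x'$, only one block changes. Every $Q_u$ has the form $\mu K$, so Lemma 1 gives

$$e^{-\lambda b(a)/k}\le\frac{W_x(u)}{W_{x'}(u)}\le e^{\lambda b(a)/k}\qquad\text{for all }u.$$

Summing shows that $Z_x/Z_{x'}$ obeys the same bounds. Output probabilities thus differ by a factor of at most $e^{2\lambda b(a)/k}$.

**Accuracy.** By Lemma 1, whenever $q_u(y)>0$,

$$Q_{uy}(s_i)\ge e^{-\xi/2}\,Q_u(s_i)\,\frac{A_u(y\mid s_i)}{q_u(y)}.$$

Raise this to the power $\lambda/k$, take the product over $i$, and multiply by $\pi(uy)$. This gives

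$$W_x(uy)\ge e^{-\lambda\xi}\,W_x(u)\,q_u(y)\left(\frac{G_u(y)}{q_u(y)}\right)^\lambda.$$

Distinct pairs $(u,y)$ give distinct transcripts $uy$. Hence

$$Z_x\ge\sum_u\ \sum_{y:\,q_u(y)>0}W_x(uy)\ge e^{-\lambda\xi}\sum_uW_x(u)\Phi(u).$$

Dividing by $Z_x$ proves (b). ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Since $Q_u$ is positive, $G_u(y)>0$ implies $q_u(y)>0$. For any $P$ supported on $\{G_u>0\}$, restrict the sum defining $\Phi$ to the support of $P$ and apply Jensen's inequality:

$$\log\Phi(u)\ge\mathbb E_{y\sim P}\log\frac{G_u(y)^\lambda\, q_u(y)^{1-\lambda}}{P(y)}. \tag{4}$$

We may assume that the right side of (3) is finite, so that $P$ has the required support. The right side of (4) then equals

$$(\lambda-1)\,\mathrm{KL}(P\|q_u)-\frac\lambda k\sum_i\mathrm{KL}\big(P\,\|\,A(\cdot\mid s_i)\big).$$

By Theorem 1(b) and Jensen's inequality, $\mathbb E\log\Phi(u)\le\lambda\xi$. Since $\lambda/(\lambda-1)=1+\alpha$, rearranging gives (3). The last part of Theorem 2 follows from Theorem 1(a) and by averaging (3) over the data.

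For Corollary 1, apply (3) to the learner that outputs $\nu(z)A(y\mid z,s)$ on pairs $(z,y)$. The released mixture has the form $\nu(z)q(y\mid z)$. By the chain rule, its divergence from $P$ is $\mathrm{KL}(P_z\|\nu)+\mathcal E(q)$, and likewise for each teacher. Subtract $\mathrm{KL}(P_z\|\nu)$ from both sides. ∎

### A.4 Proof of Theorem 3

Take $t=1$, $k=n$, $\xi=1/n$ and $\lambda=\varepsilon n/(2b)$. Then $b=b(a)$, $\lambda>1$ and $\lambda\xi\le1/2$. Theorem 1(a) gives $\varepsilon$-DP for any channel rule. Define

$$v_Q(z)=\frac{\nabla\ell(w(Q);z)-\nabla F_Q(w(Q))}{2\kappa}.$$

These vectors have norm at most $1$, and their mean under $Q$ is zero. Let $c=1/(2\sqrt\lambda)\le1/2$ and $\mathcal Y=\{\pm1\}^D$. Run the mechanism with the rule

$$A_Q(y\mid z)=\prod_{j=1}^D\frac{1+c\,v_Q(z)_j\,y_j}{2}$$

and release $Q_u$.

Fix $u$, and write $v=v_{Q_u}$ and $\bar v=\frac1n\sum_iv(x_i)$. Choose a unit vector $\mu$ with $\langle\bar v,\mu\rangle=\|\bar v\|_2$. Let $P$ be the product distribution on $\mathcal Y$ with mean $\mu$, and let $\nu$ be uniform on $\mathcal Y$. Inequality (4) reads

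$$\log\Phi(u)\ge\lambda\,\mathbb E_P\log\frac{G_u}{\nu}-(\lambda-1)\,\mathbb E_P\log\frac{q_u}{\nu}-\mathrm{KL}(P\|\nu).$$

We bound the three terms in turn.

1. Since $\log(1+r)\ge r-r^2$ for $|r|\le1/2$, we have $\mathbb E_P\log(G_u/\nu)\ge c\|\bar v\|_2-c^2$.

2. By Jensen's inequality and then Hoeffding's lemma,
$$\mathbb E_P\log\frac{q_u}\nu\le\log\mathbb E_{z\sim Q_u}\prod_j\big(1+c\,v(z)_j\mu_j\big)\le\log\mathbb E_{z\sim Q_u}e^{c\langle v(z),\mu\rangle}\le\frac{c^2}2.$$

3. Bounding KL by $\chi^2$ in each coordinate gives $\mathrm{KL}(P\|\nu)\le\sum_j\mu_j^2=1$.

Since $\lambda c^2=1/4$, we obtain

$$\log\Phi(u)\ge\frac{\sqrt\lambda}2\,\|\bar v\|_2-\frac{11}8.$$

As $\mathbb E\log\Phi(u)\le\lambda\xi\le1/2$, it follows that $\mathbb E\|\bar v\|_2\le15/(4\sqrt\lambda)$. The gradient difference in the theorem equals $2\kappa\bar v$, and $\frac{15}2\sqrt2<11$. ∎

## B Proofs of the Lower Bounds

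### B.1 Proof of Theorem 4

Let $r=\lfloor t/2\rfloor\ge t/3$ and designate one symbol as blank. Use the reserved pixels to write an index $j\in[r]$. Let $\mathcal V$ be the set of fillings of the other pixels that are not entirely blank, but are blank outside a single one of the $N$ patches. Then $|\mathcal V|=L$. For $\theta\in\mathcal V^r$, let $P_\theta$ be uniform on the $r$ images $(j,\theta_j)$.

**Non-private learner.** The learner outputs the following distribution. The index $j$ is uniform. The filling is $\theta_j$ if index $j$ was observed, and uniform on $\mathcal V$ otherwise. Its risk is $(1-1/r)^t\log L\le e^{-2}\log L$.

**Private learner.** Draw $\theta$ uniformly and let $q$ be the output. The chain rule gives

$$\mathrm{KL}(P_\theta\|q)\ge-\frac1r\sum_j\log q(\theta_j\mid j),$$

where conditionals on events of probability zero are chosen arbitrarily.

Fix $j$. Condition on the indices of the training images and on all $\theta_{j'}$ with $j'\ne j$. Let $n_j$ be the number of images with index $j$. Blanking their fillings takes $n_j$ substitutions and gives a dataset that is independent of $\theta_j$. On that dataset, $\mathbb E\,q(\theta_j\mid j)\le1/L$.

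By Proposition 1, on the true dataset $\mathbb E\,q(\theta_j\mid j)\le e^{\varepsilon n_j}/L$. Jensen's inequality gives

$$\mathbb E[-\log q(\theta_j\mid j)]\ge\log L-\varepsilon n_j.$$

Since $\mathbb E\,n_j=n/r\le3n/t$, the average risk is at least $\log L-3\varepsilon n/t$. ∎

### B.2 Proof of Theorem 5(a)

Write $m=2h$ and identify images with $\mathbb F_2^m$. Fix a nondegenerate alternating bilinear form $\omega$. A subspace $V$ is *Lagrangian* if $V=V^\perp$, in which case it has dimension $h$. Under $P_V$, the label is a uniform sign, positive images are uniform on $V$, and negative images are uniform on $\mathbb F_2^m$.

**Non-private learner.** Predict $+$ exactly when the test image is orthogonal to all positive training images. This is always correct on positive images. A negative image lies in $V$ with probability $2^{-h}$. Otherwise, each training example independently rules it out with probability $1/4$. This gives the stated error.

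**A fresh positive image.** For the lower bound, draw $V$ uniformly among the Lagrangians. We may assume $n<h$, since otherwise the bound is trivial.

Condition on at most $n$ independent draws from $V$, with span $U$ of dimension $d$. Then $V$ is uniform among the Lagrangians containing $U$. These correspond to the Lagrangians of $U^\perp/U$, whose symplectic group acts transitively on nonzero vectors.

A further draw from $V$ is therefore uniform on $U$ with probability $2^{d-h}$, and otherwise uniform on $U^\perp\setminus U$. The uniform law on $U^\perp$ is a mixture of the same two laws, with less weight on $U$. Hence

$$\mathrm{TV}\big(\text{law of the next draw},\ \mathrm{Unif}(U^\perp)\big)\le2^{n-h}. \tag{5}$$

**Reduction to Fourier coefficients.** Condition on the labels and the negative training images. Let $z_1,\dots,z_p$ be the positive training images, with span $U$. Let $f:\mathbb F_2^m\to\{\pm1\}$ be the output. Its error is $\frac12-\frac14\mathrm{adv}$, where

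$$\mathrm{adv}=\mathbb E_{z\in V}f(z)-\mathbb E_{z\in\mathbb F_2^m}f(z).$$

Define $\hat f(v)=\mathbb E_zf(z)(-1)^{\omega(v,z)}$. Then $\sum_v\hat f(v)^2=1$, and the mean of $f$ on $U^\perp$ is $\sum_{v\in U}\hat f(v)$. Given the data, $f$ is independent of $V$. Writing $z_I=\sum_{i\in I}z_i$, we obtain from (5)

$$\mathbb E\,\mathrm{adv}\le2^{n-h+1}+\sum_{\emptyset\ne I\subseteq[p]}\mathbb E\,|\hat f(z_I)|. \tag{6}$$

**Privacy bounds each coefficient.** Fix $I$ and $i\in I$, and condition on all training images except $z_i$. Let $v=z_{I\setminus\{i\}}$, and let $M(z)$ be the law of $f$ when $z_i=z$. With $d_H$ the Hamming distance, Proposition 1 gives, for all $z,z'$,

$$e^{-\varepsilon d_H(z,z')}\,\mathbb E_{f\sim M(z)}\hat f(z+v)^2\le\mathbb E_{f\sim M(z')}\hat f(z+v)^2.$$

Sum over $z$ and $z'$. On the left, $\sum_{z'}e^{-\varepsilon d_H(z,z')}=(1+e^{-\varepsilon})^m$. The right side sums to $2^m$ by Parseval's identity. Put $\tau=(1+e^{-\varepsilon})^{-h}$, so that $\tau\ge2^{-h}$. By Cauchy–Schwarz,

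$$\mathbb E_{z\in\mathbb F_2^m}\,\mathbb E_{f\sim M(z)}|\hat f(z+v)|\le\tau.$$

By (5), the true conditional law of $z_i$ is within total variation $2^{n-h}$ of a law whose density with respect to $\mathrm{Unif}(\mathbb F_2^m)$ is at most $2^n$. Therefore

$$\mathbb E|\hat f(z_I)|\le2^{n-h}+2^n\tau\le2^{n+1}\tau.$$

The sum in (6) has at most $2^n-1$ terms, so $\mathbb E\,\mathrm{adv}\le2\cdot4^n\tau$. This proves the bound on average over $V$, and hence for some $V$. ∎

### B.3 Proof of Theorem 5(b)

Let $\Sigma=[m]\times\{\pm1\}$ and $\theta\in\{\pm1\}^{m\times m}$. Under $P_\theta$, the label is a uniform sign and negative images are uniform. In a positive image, pixel $l$ equals $(j_l,\theta_{l,j_l})$, with independent uniform indices $j_l$.

**Non-private learner.** Predict $-$ exactly when some positive training image has, at some pixel, the same index as the test image and the opposite sign. This is always correct on positive images.

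By Hoeffding's inequality, a negative image disagrees with $\theta$ in at least $m/4$ pixels, except with probability $e^{-m/8}$. In that case, each training example independently exposes a disagreement with probability at least $\frac12(1-e^{-1/4})>0.1$. This gives the stated error.

**Information about one entry.** Draw $\theta$ uniformly and let $f$ be the private classifier. We may assume $n\le m/4$, since otherwise the bound is trivial.

Fix $(l,j)$ and all other entries of $\theta$. Let $p_\pm$ be the law of $f$ when $\theta_{l,j}=\pm1$. Let $p_0$ be its law when the index at pixel $l$ of every positive image is instead drawn uniformly from $[m]\setminus\{j\}$.

Put $\gamma=1/m$, and pass from $p_0$ to $p_\pm$ one training image at a time. Each step overwrites at most one pixel, with probability $\gamma$. It therefore replaces the current law $p$ by $(1-\gamma)p+\gamma p'$, where $p'(E)\le e\,p(E)+\delta$ for all $E$. By induction,

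$$(1-\gamma)^np_0(E)\le p_\pm(E)\le(1+2\gamma)^n\big(p_0(E)+n\gamma\delta\big).$$

Both $(1-\gamma)^{-n}$ and $(1+2\gamma)^n$ are at most $e^{2\gamma n}\le2$. Hence

$$p_\pm(E)\le e^{4n/m}p_\mp(E)+2n\delta/m.$$

Proposition 2 now gives

$$I(\theta_{l,j};f\mid\text{all other entries})\le\frac{2n\delta}m+\frac{4n^2}{m^2}. \tag{7}$$

**Information about a test image.** Fix test indices $j_1,\dots,j_m$. The entries of $\theta$ are independent, so conditioning on more of them can only increase the information that $f$ carries about another one. The chain rule and (7) give

$$I\big((\theta_{l,j_l})_{l\le m};f\big)\le2n\delta+4n^2/m.$$

Averaged over the indices, the left side is the KL divergence between the joint laws of $f$ and the test image under the positive and the negative label. By Pinsker's inequality, these two laws are within total variation $\sqrt{n\delta+2n^2/m}$. The average error is therefore at least $\frac12-\frac12\sqrt{n\delta+2n^2/m}$, and the same bound holds for some $\theta$. ∎
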